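# Worst-case Kurdyka–Łojasiewicz exponents of $L_1/L_2$ models and the convergence rate of a proximal algorithm with backtracked extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shen, Zhang and Zhou proved that their algorithm PGSA_BE converges on a fractional penalty form of the $L_1/L_2$ sparse recovery model, but gave no rate. We determine the worst-case rate through the Kurdyka–Łojasiewicz (KL) exponents of three $L_1/L_2$ models. The fractional penalty model and the noise-constrained model have exponent $3/4$ for all data, and no smaller value works for all data. The additive penalty model has no dimension-free exponent: with $m\ge4$ measurements and at least $m$ unknowns, its worst-case exponent lies between $1-1/(2m-2)$ and $1-1/(C_0m)$, where $C_0$ is an absolute constant. The lower bound occurs at a strict local minimizer, already for a square matrix of condition number less than $2$. For the fractional penalty model with a bounded box and nonzero measurements, the iterates of PGSA_BE converge at the rate $O(k^{-1/2})$. A two-dimensional instance attains this rate from an open set of initial points, for every admissible choice of parameters.

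*MSC:* 90C26, 90C32, 65K05

*Keywords:* Fractional programming; KL exponent; Convergence rate; Sparse recovery

## 1. Introduction

Ratios of norms are used as scale-invariant measures of sparsity, and they lead to fractional programs of the form

$$\min\Big\{F(x):=\frac{f(x)+h(x)}{g(x)}:\ g(x)\ne0\Big\}.\tag{1.1}$$

Li, Shen, Zhang and Zhou [8] studied this problem under the following conditions.

**Assumption 1.** The function $f$ is proper, closed, convex and continuous on its domain, and $\nabla h$ is $L$-Lipschitz. The function $g$ is finite and convex. Both $g$ and $f+h$ are nonnegative on $\operatorname{dom}f$, and they have no common zero.

We are concerned with three recovery models. Throughout, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $\lambda,\tau>0$, and $X\subseteq\mathbb R^n$ is a closed box, possibly unbounded. Each objective is set to $+\infty$ at the origin and at infeasible points.

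**Example 1** (Fractional penalty [8,15]).
$$\min\Big\{F_1(x):=\frac{\lambda\|x\|_1+\frac12\|Ax-b\|_2^2}{\|x\|_2}:\ x\in X\Big\}.\tag{1.2}$$
If $b\neq0$, this is an instance of (1.1) with $f=\lambda\|\cdot\|_1+\iota_X$, $h=\frac12\|A\cdot-b\|_2^2$ and $g=\|\cdot\|_2$. Here $\iota_X$ is the indicator function of $X$.

**Example 2** (Noise constraint [14]).
$$\min\Big\{F_2(x):=\frac{\|x\|_1}{\|x\|_2}:\ \|Ax-b\|_2\le\tau,\ x\in X\Big\}.\tag{1.3}$$

**Example 3** (Additive penalty [12,13]).
$$\min\Big\{F_3(x):=\lambda\frac{\|x\|_1}{\|x\|_2}+\frac12\|Ax-b\|_2^2:\ x\in X\Big\}.\tag{1.4}$$
If $X$ is bounded and $0\notin X$, this is also an instance of (1.1). Keep $f$ and $g$ from Example 1 and take $h(x)=\frac12\|Ax-b\|_2^2\|x\|_2\chi(x)$, where $\chi$ is smooth, equals $1$ near $X$, and has compact support in $\mathbb R^n\setminus\{0\}$.

The proximal-gradient-subgradient algorithm with backtracked extrapolation (PGSA_BE) was introduced in [8], where its iterates were shown to converge on (1.2). Rates for methods of this kind are governed by the KL exponent of the objective, and the exponent $1/2$ gives linear convergence [1,7]. Zeng, Yu and Pong [14] proved that the noiseless model $\min\{\|x\|_1/\|x\|_2:Ax=b\}$ of [9] has exponent $1/2$. Zhou, Zhang and Li [16] obtained the same value for a merit function in several special cases of (1.1).

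To our knowledge, the exponents of (1.2)–(1.4) have not been determined. Xia, Tao and Yin [13] recently used (1.4) as a test problem with unknown KL exponent. General estimates for an exponent $\theta$, such as those of [4], allow $1/(1-\theta)$ to be exponential in the dimension. The closest sharp result we know is due to Gao, Liu, Chen and Yuan [5], who found the exponent $3/4$ for a quadratic function on a sphere.

We show that the value $1/2$ fails for all three models, and that the position of the data term decides how badly it fails.

- $F_1$ and $F_2$ have exponent $3/4$ at every point of their domains, and this is optimal in the worst case (Theorems 3.2 and 3.3).
- $F_3$ always has exponent $1-1/(C_0m)$. For $4\le m\le n$, there are instances with a strict local minimizer at which no exponent below $1-1/(2m-2)$ is valid (Theorem 4.4).
- On (1.2) with $X$ bounded and $b\ne0$, the worst-case rate of the PGSA_BE iterates is exactly $k^{-1/2}$. On (1.4) with a suitable bounded box not containing the origin, it can be as slow as $k^{-1/(2m-4)}$ (Theorem 5.4).

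Section 2 collects the tools. Section 3 treats $F_1$ and $F_2$, and Section 4 treats $F_3$. The rates are derived in Section 5, and Section 6 concludes.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. The Fréchet and limiting subdifferentials [10] are denoted by $\widehat\partial$ and $\partial$. The letter $C$ stands for positive constants that may depend on the instance and change from line to line.

### 2.1. KL exponents

**Definition 2.1.** A function $\Phi$ has *KL exponent* $\theta\in[0,1)$ at $\bar x\in\operatorname{dom}\Phi$ if there are $C,\eta>0$ such that
$$(\Phi(x)-\Phi(\bar x))^\theta\le C\operatorname{dist}(0,\partial\Phi(x))$$
whenever $\|x-\bar x\|<\eta$ and $0<\Phi(x)-\Phi(\bar x)<\eta$.

For an even integer $N\ge4$, we call $\bar x$ a *minimizer of order $N$* if there are smooth local coordinates $(y,z)\in\mathbb R\times\mathbb R^{n-1}$, centered at $\bar x$, in which
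$$\Phi=\Phi(\bar x)+y^N+\|z\|^2.\tag{2.1}$$
The smallest KL exponent at such a point is $1-1/N$. For nonsmooth examples we use the known relation between the exponent and growth.

**Lemma 2.2.** *Let $\Phi$ be lower semicontinuous near a strict local minimizer $\bar x$. Suppose that $\Phi(x^j)-\Phi(\bar x)=O(\|x^j-\bar x\|^N)$ for some sequence $x^j\to\bar x$ with $x^j\ne\bar x$. Then every KL exponent at $\bar x$ is at least $1-1/N$.*

**Proof.** Let $\theta<1-1/N$ and $\psi=(\Phi-\Phi(\bar x))^{1-\theta}$. Then $\psi(x^j)=o(\|x^j-\bar x\|)$. Ekeland's principle gives points $u^j$ with $\|u^j-x^j\|\le\frac12\|x^j-\bar x\|$, $\psi(u^j)\le\psi(x^j)$ and $\operatorname{dist}(0,\partial\psi(u^j))\to0$. Since $u^j\ne\bar x$, we have $\psi(u^j)>0$. By the chain rule, the inequality of Definition 2.1 fails along $\{u^j\}$. □

### 2.2. The gradient inequality for analytic functions

An analytic function $\phi$ on a submanifold of a Euclidean space *satisfies $\mathrm L(\theta)$ at $\bar v$* if $|\phi(v)-\phi(\bar v)|^\theta\le C\|\nabla\phi(v)\|$ near $\bar v$. This is automatic at noncritical points. By Łojasiewicz's theorem, it always holds for some $\theta<1$. The next rules are standard; see [7,14] for related calculus.

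**Lemma 2.3.** *Let $\theta\in[1/2,1)$.*

(i) *If $\phi(\bar v)=0$ and $u$ is analytic and positive, then $\phi$ satisfies $\mathrm L(\theta)$ at $\bar v$ if and only if $u\phi$ does.*

(ii) *Let $\Psi(y,z)$ be analytic, with $\nabla_z\Psi=0$ and $\nabla^2_{zz}\Psi$ invertible at $(\bar y,\bar z)$. Let $z(y)$ be the local solution of $\nabla_z\Psi=0$, and put $\phi(y)=\Psi(y,z(y))$. Then $\Psi$ satisfies $\mathrm L(\theta)$ at $(\bar y,\bar z)$ if and only if $\phi$ does at $\bar y$.*

(iii) *Suppose that, near $\bar x$, $\operatorname{dom}\Phi$ is a finite union of sets $S_i$, each open in an analytic submanifold $\mathcal M_i\ni\bar x$. Suppose that $\Phi$ agrees on $S_i\cup\{\bar x\}$ with an analytic function $\phi_i$ on $\mathcal M_i$ satisfying $\mathrm L(\theta)$ at $\bar x$. Then $\Phi$ has KL exponent $\theta$ at $\bar x$.*

**Proof.** Item (i) follows from $\nabla(u\phi)=u\nabla\phi+O(|\phi|)$ and $\theta<1$.

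For Item (ii), put $\zeta=z-z(y)$. Then
$$\Psi=\phi(y)+O(\|\zeta\|^2),\qquad \nabla_y\Psi=\nabla\phi(y)+O(\|\zeta\|),\qquad\|\zeta\|\le C\|\nabla_z\Psi\|.$$
Since $2\theta\ge1$, these estimates transfer the inequality from $\phi$ to $\Psi$. The converse follows by taking $\zeta=0$.

For Item (iii), let $x\in S_i$ and $\xi\in\widehat\partial\Phi(x)$. The projection of $\xi$ onto the tangent space of $\mathcal M_i$ is $\nabla\phi_i(x)$. Hence $|\Phi(x)-\Phi(\bar x)|^\theta\le C\|\xi\|$ near $\bar x$. Taking limits extends this to $\xi\in\partial\Phi(x)$. □

We refer to the operation in Item (ii) as *eliminating* $z$. A *cell* of a finite family of polyhedra is the relative interior of a face of one of them. When we apply Item (iii), only cells whose closure contains $\bar x$ matter.

## 3. The fractional penalty model and the noise-constrained model

Both models reduce to a cubic polynomial with one multiplier. The case $\kappa=0$, $q_1(v)=\|v\|^2-1$ of the next lemma yields the exponent of [5].

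**Lemma 3.1.** *Let $q_0,q_1$ be polynomials of degree at most two on $\mathbb R^d$, let $q_1$ be convex, and let $\kappa\in\mathbb R$. Then*
$$\mathcal L(v,\nu)=q_0(v)+\nu q_1(v)-\tfrac\kappa2\nu^2$$
*satisfies $\mathrm L(3/4)$ at every point.*

**Proof.** It suffices to consider a critical point. After translating it to the origin and subtracting a constant,
$$\mathcal L=\tfrac12v^TMv+\nu\langle a,v\rangle+\tfrac\nu2v^TBv-\tfrac\kappa2\nu^2,\qquad B\succeq0.$$
Let $Z=\ker M$. Projecting $B^{1/2}v$ onto $B^{1/2}Z$ shows that $Z$ and its $B$-orthogonal subspace together span $\mathbb R^d$. We can therefore choose a complement $Y$ of $Z$ that is $B$-orthogonal to $Z$.

In coordinates $v=(u,w)\in Y\times Z$, we have $M=\operatorname{diag}(M_1,0)$ with $M_1$ invertible, $B=\operatorname{diag}(B_1,B_2)$, and $a=(a_1,a_2)$. Eliminating $u$ leaves $\Psi(w,\nu)=\phi(\nu)+\nu p(w)$, where
$$p(w)=\langle a_2,w\rangle+\tfrac12w^TB_2w,\qquad \phi(\nu)=-\tfrac{\nu^2}2\big(\kappa+a_1^T(M_1+\nu B_1)^{-1}a_1\big).$$
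Write $\phi=\phi_2\nu^2+\phi_3\nu^3+\cdots$ and $e=M_1^{-1}a_1$. Then $\phi_3=\frac12e^TB_1e\ge0$. If $\phi_3=0$, then $B_1e=0$, so $(M_1+\nu B_1)^{-1}a_1=e$ and $\phi=\phi_2\nu^2$ exactly.

Put $\delta=\|\nabla\Psi(w,\nu)\|$, which is at most $1$ near the origin. We have
$$|\phi'(\nu)+p(w)|\le\delta,\qquad|\nu|\,\|\nabla p(w)\|\le\delta.$$
If $a_2\ne0$, then $|\nu|\le C\delta$, and $\Psi=\nu(\phi'+p)+O(\nu^2)=O(\delta^2)$.

Suppose now that $a_2=0$. Then $0\le p\le C\|\nabla p\|^2$, so $\nu^2p\le C\delta^2$. There are two cases.

*Case $\phi_2\ne0$.* Here $|\nu|\le C(\delta+p)$ and $p\le C(\delta+|\nu|)$. The first inequality gives $|\nu|^3\le C(\delta\nu^2+\delta^2)$, and so $|\nu|\le C\delta^{2/3}$. Hence $p\le C\delta^{2/3}$ and $|\Psi|\le C\delta^{4/3}$.

*Case $\phi_2=0$.* Either $\phi\equiv0$ or $\phi_3>0$. In both situations $\phi'\ge0$ and $|\phi|\le C(\phi')^{3/2}$ near $0$. Thus $\phi'\le\delta$ and $p\le\delta$, which gives
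$$|\Psi|\le|\phi|+\sqrt{\nu^2p}\,\sqrt p\le C\delta^{3/2}.$$

In all cases $|\Psi|^{3/4}\le C\delta$, and Lemma 2.3(ii) completes the proof. □

Recall that a function is *piecewise linear-quadratic* if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

**Theorem 3.2.**

(i) *Let $P$ be convex and piecewise linear-quadratic. Then $P/\|\cdot\|$ has KL exponent $3/4$ at every $\bar x\ne0$ with $0<P(\bar x)<\infty$. In particular, $F_1$ has KL exponent $3/4$ at every point of its domain.*

(ii) *$F_2$ has KL exponent $3/4$ at every point of its domain.*

**Proof.** We begin with Item (i). Let $c=P(\bar x)/\|\bar x\|$, and let $E$ be the affine hull of a cell whose closure contains $\bar x$. On that closure, $P$ agrees with a quadratic $q$ that is convex on $E$. Near $\bar x$,
$$\frac{q(x)}{\|x\|}-c=\frac{q(x)^2-c^2\|x\|^2}{\|x\|\,(q(x)+c\|x\|)},$$
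and the denominator on the right is analytic and positive. The numerator results from eliminating $\nu$ in $-c^2\|x\|^2+2\nu q(x)-\nu^2$. Lemmas 3.1 and 2.3 give the claim.

For Item (ii), use the cells of the intersections of $X$ with the closed orthants. On the closure of such a cell, $\|x\|_1$ equals a linear function $\sigma(x)$. With $E$ as above and $c=F_2(\bar x)$, define on $E$
$$q_0(x)=\sigma(x)^2-c^2\|x\|^2,\qquad q_1(x)=\|Ax-b\|^2-\tau^2.$$
Near $\bar x$, the function $\sigma(x)/\|x\|-c$ is a positive analytic multiple of $q_0$. We split the feasible part of the cell according to whether $q_1<0$ or $q_1=0$.

The first part is open in $E$. A quadratic satisfies $\mathrm L(3/4)$ on any affine space, by Lemma 3.1 with the terms in $\nu$ set to zero.

The second part matters only if $q_1(\bar x)=0$. It is open in $\mathcal M=\{x\in E:q_1(x)=0\}$. Take all gradients within $E$. If $\nabla q_1(\bar x)=0$, then $\mathcal M$ is the set of minimizers of $q_1$ on $E$. This is an affine space, so the preceding observation applies.

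Otherwise $\mathcal M$ is a hypersurface of $E$ near $\bar x$. Put
$$\mathcal L=q_0+\nu q_1,\qquad \nu(x)=-\frac{\langle\nabla q_0(x),\nabla q_1(x)\rangle}{\|\nabla q_1(x)\|^2}.$$
For $x\in\mathcal M$, we have $\mathcal L(x,\nu(x))=q_0(x)$ and $\nabla\mathcal L(x,\nu(x))=(\nabla_{\mathcal M}q_0(x),0)$. By Lemma 3.1, $q_0|_{\mathcal M}$ satisfies $\mathrm L(3/4)$ at $\bar x$. We conclude by Lemma 2.3(i) and (iii). □

We next show that $3/4$ cannot be lowered. For $F_1$, the bad point can be a sparse ground truth with entries $\pm1$ on its support, the type of signal used in the experiments of [8].

**Theorem 3.3.**

(i) *Let $\lambda>0$, and let $\tilde x\in\{0,\pm1\}^n$ have $K\ge2$ nonzero entries. Take*
$$A=\sqrt\lambda\begin{pmatrix}I\\ \tilde x^T\end{pmatrix},\qquad b=A\tilde x,\qquad X=[-2,2]^n.$$
*Then $\tilde x$ is the unique global minimizer of $F_1$, and the smallest KL exponent there is $3/4$. If $n=K=2$, then $\tilde x$ is a minimizer of order $4$.*

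(ii) *There is an instance of (1.3) with $X=\mathbb R^3$ that has a unique global minimizer, at which the smallest KL exponent is $3/4$.*

**Proof.** For Item (i), expanding the squares gives, on $X\setminus\{0\}$,
$$F_1(x)-\lambda\sqrt K=\frac\lambda{\|x\|}\Big[\big(\|x\|_1-\langle\tilde x,x\rangle\big)+\tfrac12\big(\|x\|-\sqrt K\big)^2+\tfrac12\big(\langle\tilde x,x\rangle-K\big)^2\Big].$$
The three terms are nonnegative. By the Cauchy–Schwarz inequality, they vanish together only at $\tilde x$. If $w\ne0$ is orthogonal to $\tilde x$ and supported in its support, then $F_1(\tilde x+tw)-F_1(\tilde x)=O(t^4)$. Lemma 2.2 and Theorem 3.2 now give the exponent.

If $n=K=2$, then $F_1$ is analytic near the strict minimizer $\tilde x$, and its Hessian there has rank one. The Morse lemma with parameters gives (2.1) for some even $N\geq 4$. The value of the exponent forces $N=4$.

For Item (ii), take orthonormal coordinates $(t,u,v)$ with $t=\langle\mathbf 1,x\rangle/\sqrt3$. Let
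$$z=Ax=(t,\ 4u-t,\ 2\sqrt2\,v),\qquad b=(1,0,0),\qquad\tau=1/\sqrt2.$$
The constraint reads $z_1^2-z_2^2-z_3^2\ge2(z_1-\frac12)^2$, and it implies $t>0$. Moreover,
$$16(u^2+v^2)=4z_1^2-(z_1-z_2)^2-2(z_1^2-z_2^2-z_3^2).$$
Hence $R:=(u^2+v^2)/t^2\le1/4$ on the feasible set, with equality only at $z=(\frac12,\frac12,0)$.

Feasible points therefore have entries at least $t/\sqrt3-t/2>0$, so $F_2=\sqrt{3/(1+R)}$. Along the feasible curve $z=\frac12(1,\cos s,\sin s)$, we have $R=\frac14-\frac1{16}(1-\cos s)^2$. Lemma 2.2 applies with $N=4$. □

## 4. The additive penalty model

On an orthant, $F_3$ is a quadratic plus a function of both $\|x\|^2$ and a linear form. The second argument allows degeneracy of arbitrarily high order. We produce it by moment matching, using Gaussian quadrature in the following form (see [11, Chapter 9]). The link between quadrature and quadratic minimization on a sphere was used for computation by Golub and von Matt [6].

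**Lemma 4.1.** *Let $s_0,\dots,s_{2d-1}\in\mathbb R$, and put $H_0=(s_{i+j})$ and $H_1=(s_{i+j+1})$, where $0\le i,j<d$. If $H_0\succ0$, then there are weights $\rho_i>0$ and distinct real nodes $\xi_i$ such that*
$$\sum_{i=1}^d\rho_i\xi_i^k=s_k\qquad(0\le k\le2d-1).$$
*The nodes are the eigenvalues of $H_0^{-1}H_1$.*

**Proposition 4.2.** *Let $m=n\ge4$, $\lambda>0$ and $X=\mathbb R^m$. There are a matrix $A$ of condition number less than $2$ and a vector $b$ such that $F_3$ has a minimizer $\bar x$ of order $2m-2$ with positive entries.*

**Proof.** Multiplying the objective by a constant, we may assume $\lambda=1/\sqrt m$. Put $d=m-1$ and write $x=\sigma\mathbf 1/\sqrt m+Uw$, where the columns of $U\in\mathbb R^{m\times d}$ form an orthonormal basis of $\mathbf 1^\perp$.

For any $a_0,\dots,a_d>0$ and $p_0,\dots,p_d\in\mathbb R$, we can choose $A$ and $b$ so that $A^TA$ has eigenvalues $a_i$ and, on the positive orthant,
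$$F_3=J(\sigma,\|w\|^2)+q(w)+\text{const},\tag{4.1}$$
where
$$J(\sigma,S)=\frac\sigma{\sqrt{\sigma^2+S}}+\frac{a_0}2\sigma^2-p_0\sigma,\qquad q(w)=\sum_{i=1}^d\Big(\frac{a_i}2w_i^2-p_iw_i\Big).$$
For fixed $S=\|w\|^2$, the two summands can be minimized separately. We shall make the two minimal values cancel to high order in $S$.

*Step 1: minimization in $\sigma$.* Fix $c\in(1/2,1/\sqrt3)$, and set
$$a_0=c+\frac1{3c},\qquad p_0=\frac43,\qquad S_*=1-c^2.$$
With $r=\sqrt{\sigma^2+S}$, we have $J_\sigma=S/r^3+a_0\sigma-p_0$. At $(c,S_*)$ this gives
$$J_\sigma=0,\qquad J_{\sigma\sigma}=\frac{(1-3c^2)^2}{3c}>0.$$
So, for $S$ near $S_*$, the function $J(\cdot,S)$ has a nondegenerate local minimizer $\sigma(S)$ that depends analytically on $S$. The minimal value $\psi(S)$ satisfies
$$\psi'(S)=-\tfrac12\mu(S),\qquad\text{where }\mu:=\sigma/r^3.\tag{4.2}$$

In terms of $(\sigma,\mu)$, we have $S=(\sigma/\mu)^{2/3}-\sigma^2$, and the equation $J_\sigma=0$ becomes
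$$G(\sigma,\mu):=(\mu/\sigma)^{1/3}+(a_0-\mu)\sigma-p_0=0.$$
At $S=S_*$ we have $\sigma=\mu=c$, and
$$G_\sigma=0,\qquad G_\mu=\frac1{3c}-c>0,\qquad G_{\sigma\sigma}=\frac4{9c^2}.$$
Differentiating the two relations with respect to $S$ gives, at $S_*$,
$$\mu'=0,\qquad\sigma'=\frac1{2G_\mu},\qquad\mu''=-\frac{G_{\sigma\sigma}(\sigma')^2}{G_\mu}<0.$$
Thus $\mu(S)$ has a nondegenerate maximum at $S_*$. Its inverse on the side $S<S_*$ is a convergent series
$$\Sigma(\mu)=S_*-\gamma\sqrt{c-\mu}+\sum_{j\ge2}\gamma_j(c-\mu)^{j/2},\qquad\gamma>0.\tag{4.3}$$

*Step 2: the moments.* Let $\mu_0=c-\delta$, with $\delta>0$ small. Define
$$s_k=\frac{\Sigma^{(k)}(\mu_0)}{(k+1)!}\quad(0\le k\le2d-2),\qquad s_{2d-1}=\frac{\Sigma^{(2d-1)}(\mu_0)}{(2d)!}-1,$$
and put $\tilde s_k=\delta^{k-1/2}s_k$. By (4.3), as $\delta\downarrow0$ we have $\tilde s_0\sim S_*\delta^{-1/2}$, and for $1\le k\le2d-1$,
$$\tilde s_k\to\frac{\gamma\,\Gamma(k-\frac12)}{2\sqrt\pi\,(k+1)!}=\frac{2\gamma}{3\pi}\int_0^1t^{k-3/2}(1-t)^{3/2}\,dt.$$

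Let $\tilde H_0,\tilde H_1$ be the Hankel matrices of the $\tilde s_k$. The integral formula shows that $\tilde H_1$ has a positive definite limit. So does the submatrix of $\tilde H_0$ with indices $i,j\ge1$. The entry $\tilde s_0$ tends to $+\infty$, and all other entries of $\tilde H_0$ stay bounded. Taking a Schur complement, we obtain for small $\delta$
$$0\prec\tilde H_0\preceq C\delta^{-1/2}I,\qquad\tilde H_1\succeq C^{-1}I.$$

With $D=\operatorname{diag}(\delta^i)_{0\le i<d}$, we have $\tilde H_0=\delta^{-1/2}DH_0D$ and $\tilde H_1=\delta^{1/2}DH_1D$. Hence Lemma 4.1 applies to the $s_k$, and the numbers $\delta\xi_i$ are the eigenvalues of $\tilde H_0^{-1}\tilde H_1$. In particular,
$$\xi_i\ge C^{-1}\delta^{-1/2}>0.\tag{4.4}$$
We now set $a_i=\mu_0+1/\xi_i$ and $p_i=\sqrt{\rho_i}/\xi_i$ for $1\le i\le d$.

*Step 3: minimization on spheres.* For $\mu=\mu_0+t$ with $|t|$ small, the function $q(w)-\frac\mu2\|w\|^2$ is strongly convex. Its minimizer has entries $w_i(\mu)=\sqrt{\rho_i}/(1-\xi_it)$. By the choice of the moments,
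$$\|w(\mu)\|^2=\sum_{k\ge0}(k+1)\Big(\sum_i\rho_i\xi_i^k\Big)t^k=\Sigma(\mu)-2d\,t^{2d-1}+O(t^{2d}).\tag{4.5}$$
Put $S_0=\Sigma(\mu_0)>0$. Since $\Sigma'(\mu_0)=2s_1>0$, the map $\mu\mapsto\|w(\mu)\|^2$ has a local inverse $\hat\mu(S)$. It follows from (4.5) that
$$\hat\mu(S)-\mu(S)=\frac{2d}{(2s_1)^{2d}}(S-S_0)^{2d-1}+O\big((S-S_0)^{2d}\big).\tag{4.6}$$

By strong convexity, $w(\hat\mu(S))$ is a nondegenerate minimizer of $q$ on the sphere $\|w\|^2=S$. Since $\nabla q(w)=\hat\mu w$ there, the minimal value $\omega(S)$ satisfies $\omega'=\frac12\hat\mu$. Combining this with (4.2) and (4.6), we find
$$(\psi+\omega)(S)=(\psi+\omega)(S_0)+\frac12\Big(\frac{S-S_0}{2s_1}\Big)^{2d}+O\big(|S-S_0|^{2d+1}\big).$$

Use $S$, $\sigma$ and the direction of $w$ as local coordinates. For fixed $S$, the right side of (4.1) has a nondegenerate minimum in the other coordinates, with value $\psi+\omega$ up to a constant. The Morse lemma with parameters gives (2.1) with $N=2d$ at the point $(\bar\sigma,\bar w)=(\sigma(S_0),w(\mu_0))$.

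*Step 4: positivity and conditioning.* The cosine of the angle between $\bar x=\bar\sigma\mathbf 1/\sqrt m+U\bar w$ and $\mathbf 1$ tends to $c$ as $\delta\downarrow0$. Vectors with positive entries realize every cosine in $(1/\sqrt m,1]$, and $c>1/\sqrt m$. For small $\delta$ we can therefore choose $U$ so that $\bar x$ has positive entries. Then (4.1) is valid near $\bar x$.

Finally, (4.4) shows that $a_i\to c$ for $i\ge1$. The condition number of $A^TA$ thus tends to $1+1/(3c^2)<7/3$. □

The next proposition shows that linear growth in $m$ is the worst possible.

**Proposition 4.3.** *There is an absolute constant $C_0>2$ such that, for all $A\in\mathbb R^{m\times n}$, $b$, $\lambda$ and $X$, the function $F_3$ has KL exponent $1-1/(C_0m)$ at every point of its domain.*

We defer the proof to Appendix A. Together, the two propositions give the main result of this section.

**Theorem 4.4.** *Let $\theta_{m,n}$ be the infimum of all $\theta$ such that every instance of (1.4) with $A\in\mathbb R^{m\times n}$ has KL exponent $\theta$ at every point of its domain. For $4\le m\le n$,*
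$$1-\frac1{2m-2}\le\theta_{m,n}\le1-\frac1{C_0m}.$$
*The lower bound holds already at strict local minimizers, with $X=\mathbb R^n$.*

**Proof.** Only the lower bound for $n>m$ remains. Append $n-m$ zero columns to the matrix of Proposition 4.2, and write $x=(x',x'')$ accordingly. Near $(\bar x,0)$ we have $\|x\|=\|x'\|+O(\|x''\|^2)$, so
$$F_3(x',x'')\ge F_3(x',0)+C^{-1}\|x''\|_1.$$
Thus $(\bar x,0)$ is a strict local minimizer. Lemma 2.2 applies with $N=2m-2$ along the curve $x''=0$, $z=0$, where $z$ is as in (2.1). □

## 5. Convergence rates of PGSA_BE

In this section $X$ is bounded, and $F$ is either $F_1$ with $b\ne0$ or $F_3$ with $0\notin X$. In both cases Assumption 1 holds, and the level sets of $F$ are compact and exclude the origin. For $g=\|\cdot\|$, the method of [8] reads as follows.

> **Algorithm 1** (PGSA_BE). Let $l=0$ if $h$ is convex, and $l=L$ otherwise. Choose $x^{-1}=x^0\in\operatorname{dom}F$ and parameters
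> $$0<\alpha\le1/L,\qquad0\le\beta_k\le\bar\beta<\sqrt{L/(L+l)},\qquad0<\epsilon<1-\bar\beta^2(1+\alpha l).$$
> At iteration $k$, let $T_k(u)=\operatorname{prox}_{\alpha f}\big(u-\alpha\nabla h(u)+\alpha F(x^k)\nabla g(x^k)\big)$.
>
> 1. Set $u=x^k+\beta_k(x^k-x^{k-1})$.
> 2. If $g(T_k(u))/g(x^k)<\beta_k^2(1+\alpha l)/(1-\epsilon)$, reset $u=x^k$.
> 3. Set $x^{k+1}=T_k(u)$.

Our bounds use only descent properties of the kind considered in [2]. Put $d_k=\|x^{k+1}-x^k\|+\|x^k-x^{k-1}\|$. We call $\{x^k\}\subseteq\operatorname{dom}F$, with $x^{-1}=x^0$, a *descent sequence with constants* $\kappa_0,\kappa_1,\kappa_2>0$ if there are numbers $E_k$ such that, for all $k\ge0$,

$$0\le E_k-F(x^k)\le\kappa_0\|x^k-x^{k-1}\|^2,\tag{5.1}$$
$$E_{k+1}+\kappa_1d_k^2\le E_k,\tag{5.2}$$
$$\operatorname{dist}(0,\partial F(x^{k+1}))\le\kappa_2d_k.\tag{5.3}$$

**Lemma 5.1.** *PGSA_BE generates a descent sequence that converges to a point of $\operatorname{dom}F$. The constants can be chosen uniformly for $x^0$ in a fixed level set of $F$.*

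**Proof.** Convergence follows from [8, Theorem 4.4], because the data are semialgebraic on $X$, $f$ is Lipschitz on $X$, and $g$ is smooth away from the origin.

Put $D_k=\|x^k-x^{k-1}\|^2/(2\alpha\|x^k\|)$. By [8, Proposition 3.3(i)],
$$F(x^{k+1})+D_{k+1}\le F(x^k)+(1-\epsilon)D_k.$$
The iterates therefore stay in the given level set, where $\|x\|$ is bounded above and away from zero. Conditions (5.1) and (5.2) hold with $E_k=F(x^k)+(1-\epsilon/2)D_k$.

The optimality condition of the proximal step and the quotient rule [8, Proposition 2.2] show that $\|x^{k+1}\|\,\widehat\partial F(x^{k+1})$ contains
$$\frac{u-x^{k+1}}\alpha+\nabla h(x^{k+1})-\nabla h(u)+F(x^k)\nabla g(x^k)-F(x^{k+1})\nabla g(x^{k+1}).$$
Since $\|u-x^{k+1}\|\le d_k$ and $F\nabla g$ is Lipschitz on the level set, (5.3) follows. □

The upper estimate adapts the argument of [1].

**Lemma 5.2.** *Let a descent sequence converge to $\bar x\in\operatorname{dom}F$, and let $F$ have KL exponent $\theta=1-1/N$ at $\bar x$, where $N>2$. Then*
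$$\|x^k-\bar x\|=O(k^{-1/(N-2)}),\qquad|F(x^k)-F(\bar x)|=O(k^{-N/(N-2)}).$$

**Proof.** The numbers $e_k=E_k-F(\bar x)$ decrease to zero. We may assume they are all positive, since otherwise the sequence is eventually constant. For large $k$, the KL inequality with (5.1) and (5.3) gives $e_{k+1}\le Cd_k^{1/\theta}$. By (5.2), $e_{k+1}^{2\theta}\le C(e_k-e_{k+1})$.

Treating the cases $e_{k+1}\ge e_k/2$ and $e_{k+1}<e_k/2$ separately, we get $e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge C^{-1}$. Hence $e_k=O(k^{-N/(N-2)})$. Conditions (5.1) and (5.2) give $|F(x^k)-F(\bar x)|\le Ce_k$. Finally,
$$\sum_{j=k}^{2k-1}d_j\le\sqrt{ke_k/\kappa_1}=O(k^{-1/(N-2)}),$$
and summing over dyadic blocks bounds $\|x^k-\bar x\|$. □

A large exponent alone does not make a given trajectory slow. For the lower estimate we exhibit an invariant region.

**Proposition 5.3.** *Suppose that $\bar x$ is the unique global minimizer of $F$ and has order $N$. For any $\kappa_0,\kappa_1,\kappa_2>0$, there is an open set $\mathcal O$, with $\bar x$ in its closure, such that every descent sequence with these constants and $x^0\in\mathcal O$ satisfies*
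$$\|x^k-\bar x\|=\Theta(k^{-1/(N-2)}),\qquad F(x^k)-F(\bar x)=\Theta(k^{-N/(N-2)}).$$

**Proof.** Choose a closed ball about $\bar x$ on which (2.1) holds, $y$ is Lipschitz, and $\|z\|\le C\|\nabla F\|$. We have $F(x^k)\le E_0=F(x^0)$. If $x^0$ is close to $\bar x$, all iterates therefore lie in this ball, and their coordinates $(y_k,z_k)$ are uniformly small. Since $d_k\to0$ and $\bar x$ is the only critical point in the ball, (5.3) gives $x^k\to\bar x$. Lemma 5.2 supplies the upper estimates.

Let $W_k=E_k-F(\bar x)-y_k^N\ge0$. By (5.1) and (5.3), $W_{k+1}\le Cd_k^2$. By (5.2) and the convexity of $y\mapsto y^N$,
$$W_{k+1}+\kappa_1d_k^2\le W_k+y_k^N-y_{k+1}^N\le W_k+C|y_k|^{N-1}d_k.$$
Young's inequality now gives $\rho,C_1>0$, independent of the sequence, such that
$$(1+\rho)W_{k+1}+\tfrac{\kappa_1}4d_k^2\le W_k+C_1y_k^{2N-2}.\tag{5.4}$$

Put $M=2C_1/\rho$. Let $\mathcal O$ be the set of points, sufficiently close to $\bar x$, with $\|z\|^2<My^{2N-2}$. We claim that $y_k\ne0$ and $W_k\le My_k^{2N-2}$ for all $k$. This holds for $k=0$, since $W_0=\|z_0\|^2$.

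If it holds for $k$, then (5.4) yields $d_k\le C|y_k|^{N-1}$, and hence
$$|y_{k+1}|\ge|y_k|\big(1-C|y_k|^{N-2}\big).\tag{5.5}$$
It also yields
$$W_{k+1}\le M\,\frac{1+\rho/2}{1+\rho}\,y_k^{2N-2}.$$
Because $|y_k|$ is uniformly small, these two inequalities prove the claim for $k+1$.

By (5.5), $|y_{k+1}|^{2-N}\le|y_k|^{2-N}+C$. Thus $|y_k|\ge(|y_0|^{2-N}+Ck)^{-1/(N-2)}$. The lower estimates follow from $|y_k|\le C\|x^k-\bar x\|$ and $y_k^N\le F(x^k)-F(\bar x)$. □

We can now state the rates.

**Theorem 5.4.** *Let $X$ be bounded, let $\{x^k\}$ be generated by PGSA_BE, and let $\bar x$ be its limit.*

(i) *For (1.2) with $b\ne0$,*
$$\|x^k-\bar x\|=O(k^{-1/2}),\qquad|F_1(x^k)-F_1(\bar x)|=O(k^{-2}).$$
*On the instance of Theorem 3.3(i) with $n=2$, for every admissible choice of parameters, both rates are exact for a nonempty open set of initial points.*

(ii) *For (1.4) with $0\notin X$, we have $\|x^k-\bar x\|=O(k^{-1/(C_0m)})$. For each $m=n\ge4$, there is such an instance, with $A$ of condition number less than $2$, on which*
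$$\|x^k-\bar x\|=\Theta(k^{-1/(2m-4)})$$
*for a nonempty open set of initial points, for every admissible choice of parameters.*

*In both items the open set may depend on the parameters.*

**Proof.** The upper bounds follow from Lemmas 5.1 and 5.2, together with Theorem 3.2 and Proposition 4.3.

For exactness in Item (i), apply Proposition 5.3 with $N=4$. For Item (ii), take the data of Proposition 4.2 and a box in the open positive orthant that contains its minimizer in the interior. If the box is small, that point is the unique global minimizer over the box. Proposition 5.3 then applies with $N=2m-2$. □

## 6. Conclusion

On the fractional penalty model, the convergence theorem of [8] can be improved to the rate $O(k^{-1/2})$, and no further without additional assumptions. The underlying exponent $3/4$ is shared by the noise-constrained model. Moving the data term out of the numerator destroys every dimension-free exponent: the worst value of $1/(1-\theta)$ then grows linearly with the number of measurements.

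We have not determined the leading constant of this growth. Our slow instances are specially constructed, so they do not conflict with fast convergence on typical data.

## Appendix A. Proof of Proposition 4.3

We use quantifier elimination and the projection theorem of cylindrical algebraic decomposition [3, Theorem 5.16]. The latter has the following consequence.

*Projection fact.* Let a subset of $\mathbb R^3$ be defined by sign conditions on finitely many polynomials in $(\mu,u_1,u_2)$, of degree at most $D_1\geq1$ in $\mu$ and at most $D_2$ in $(u_1,u_2)$. Then the boundary of its projection to the $(u_1,u_2)$-plane lies in a finite union of zero sets of nonzero polynomials of degree at most $2D_1D_2$.

Indeed, the projection polynomials are coefficients and principal subresultant coefficients with respect to $\mu$. These are determinants of order at most $2D_1$, with entries of degree at most $D_2$. By the cited theorem, a disc on which they all have constant sign is either contained in the projection or disjoint from it.

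**Proof of Proposition 4.3.** By Lemma 2.3(iii), it suffices to work on the affine hull of a cell, with the cells of Theorem 3.2(ii). In orthonormal coordinates $v$ centered at $\bar x$, the function to be considered is $\phi=q+\sigma/\sqrt S$, where
$$q(v)=q(0)+\langle p,v\rangle+\tfrac12v^THv,\qquad\sigma(v)=\sigma(0)+\langle s,v\rangle,$$
$$S(v)=\|\bar x\|^2+2\langle a,v\rangle+\|v\|^2.$$
The matrix $H$ has rank at most $m$, so it has at most $m+1$ distinct eigenvalues. We may assume $\nabla\phi(0)=0$.

*Step 1: reduction to at most six variables.* Let
$$\mathcal L(v,t,\mu)=q(v)+t\sigma(v)-\tfrac\mu2\big(S(v)-t^{-2}\big),\qquad t>0.$$
It is stationary in $(t,\mu)$ at $t=S^{-1/2}$, $\mu=\sigma t^3$. Its value there is $\phi(v)$, and its Hessian in $(t,\mu)$ has determinant $-t^{-6}$. By Lemma 2.3(ii), we may replace $\phi$ by $\mathcal L$ at the corresponding critical point $(0,\bar t,\bar\mu)$.

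Let $Z=\ker(H-\bar\mu I)$. Eliminating the component of $v$ in $Z^\perp$ leaves, for $w\in Z$,
$$\Psi(w,t,\mu)=\tfrac{\bar\mu-\mu}2\|w\|^2+\langle p+ts-\mu a,w\rangle+\sum_{i=0}^2R_i(\mu)t^i+\frac\mu{2t^2}.$$
To obtain this form, note that an eigenvalue $e\ne\bar\mu$ of $H$, with spectral projector $\Pi_e$, contributes
$$-\frac{\|\Pi_e(p+ts-\mu a)\|^2}{2(e-\mu)}.$$
Thus the $R_i$ are rational, with a common denominator of degree at most $m+1$ that does not vanish at $\bar\mu$. Their numerators have degree at most $m+2$.

The function $\Psi$ is invariant under orthogonal maps of $Z$ that fix the projections of $p,s,a$ onto $Z$. Every value of $(\|w\|,t,\mu,\Psi,\|\nabla\Psi\|)$ is therefore attained with $w$ in a fixed subspace of dimension at most four containing these projections. For such $w$, the vector $\nabla_w\Psi$ lies in the same subspace. So we may assume $\dim Z\le4$.

*Step 2: a degree bound.* Subtract a constant so that $\Psi(0,\bar t,\bar\mu)=0$. If $\Psi$ vanishes identically, there is nothing to prove. Otherwise choose a closed ball $\mathcal B$ about this point on which $t>0$, the common denominator is nonzero, and Łojasiewicz's inequality holds with some exponent less than $1$. Consider the compact set
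$$T=\{(|\Psi(\zeta)|,\|\nabla\Psi(\zeta)\|):\zeta\in\mathcal B\}\subset\mathbb R^2.$$

The statement "there is $(w,t)$ with $(w,t,\mu)\in\mathcal B$, $|\Psi|=u_1$ and $\|\nabla\Psi\|=u_2$" is one of five fixed first-order formulas, one for each value of $\dim Z$. Its free variables are $u_1,u_2,\mu$, the six values $R_i(\mu),R_i'(\mu)$, and a bounded number of real parameters. By quantifier elimination, it is equivalent to a Boolean combination of sign conditions on polynomials whose degrees are bounded by an absolute constant.

Substitute the rational functions $R_i,R_i'$, clear denominators by even powers, and restrict $\mu$ to the projection of $\mathcal B$. The resulting polynomials have degree $O(m)$ in $\mu$ and $O(1)$ in $(u_1,u_2)$, with absolute implied constants. By the projection fact, the boundary of $T$ lies in finitely many algebraic curves of degree at most $C_0m$, for an absolute constant $C_0>2$.

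*Step 3: the exponent.* For small $u>0$, put $\gamma(u)=\min\{u_2:(u,u_2)\in T\}$. This function is positive and semialgebraic, so $\gamma(u)=c\,u^\theta(1+o(1))$ for some $c>0$ and some rational $\theta$. By the choice of $\mathcal B$, we have $\theta<1$.

The graph of $\gamma$ lies in the boundary of $T$. Hence $Q(u,\gamma(u))=0$ for all small $u>0$, for some nonzero polynomial $Q$ of degree at most $C_0m$. The terms of lowest order must cancel. So two distinct monomials $u_1^iu_2^j$ and $u_1^{i'}u_2^{j'}$ of $Q$ satisfy $i+j\theta=i'+j'\theta$.

It follows that $\theta$ has denominator at most $C_0m$. Since $\theta<1$, we conclude that $\theta\le1-1/(C_0m)$. Thus $\Psi$, and with it $\phi$, satisfies $\mathrm L(1-1/(C_0m))$. □
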